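\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VP}{{\rm (VP)}_\gamma^\eps}

\title{Linear Convergence of the Moreau Envelope Based Algorithm\\ for Bilevel Programs without Strict Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning the hyperparameters of a convex learning method is a bilevel program with a convex lower level. Gao et al.\ (2023) relax such a program by allowing a Moreau envelope gap of size $\eps$, and they solve the relaxation by an inexact proximal difference of weakly convex algorithm (iP-DwCA). Their convergence theorem gives no rate, and it uses strict convexity of the lower level to bound the penalty parameter. In this paper we strengthen that theorem without changing the algorithm or perturbing the data. For semi-algebraic or definable data, a feasible start and a large initial penalty make strict convexity unnecessary for all but finitely many $\eps$. For every piecewise linear-quadratic instance, however degenerate, the convergence is linear for all but finitely many $\eps$. If in addition the domain is compact and the upper level objective is convex, then $O(\eps^{-1}\log(1/\delta))$ iterations give a KKT residual $\delta\le\eps$, for all small $\eps$. An example attains this bound. The results apply to the lasso with more features than samples and to linear support vector machines.
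\end{abstract}

\section{Introduction}

In a bilevel program, a leader chooses $x$ and a follower responds with a solution $y$ of an optimization problem that depends on $x$. We study
\[
{\rm (BP)}\qquad \min_{x\in X,\ y\in Y}\ F(x,y)\quad \text{s.t.}\quad y\in S(x),
\]
where $X\subseteq\R^n$, $Y\subseteq\R^m$, and $S(x)$ is the solution set, assumed nonempty, of
\[
(P_x)\qquad \min_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0 .
\]
In hyperparameter tuning, $(P_x)$ fits a model $y$ with hyperparameters $x$, and $F$ is the validation loss.

When $f$ and $g$ are jointly convex, the value function of $(P_x)$ is convex. \citet{ye2023} use this to write (BP) as a difference of convex (DC) program, and \citet{gao2022} apply the resulting algorithm to hyperparameter tuning. \citet{gao2023} replace the value function by a Moreau envelope $v_\gamma$, so that $f$ need only be convex in $y$ and weakly convex jointly. Their algorithm, iP-DwCA, addresses the relaxation
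\[
\VP\qquad \min_{(x,y)\in C}\ F(x,y)\quad\text{s.t.}\quad f(x,y)-v_\gamma(x,y)\le\eps,
\]
where $C=\{(x,y)\in X\times Y: g(x,y)\le0\}$ and $\eps>0$. Their main result (Theorems 18 and 19) has two parts. For semi-algebraic data, a run with bounded iterates and bounded penalty parameters converges to a Karush--Kuhn--Tucker (KKT) point of $\VP$. The penalty parameters are bounded if the lower level is strictly convex.

This result gives no rate, and strict convexity fails for the lasso as soon as there are more features than training samples. Later work has made progress on both points. \citet{bai2024} design a gradient-type method with inexact lower level solutions and a feasibility correction, and they prove its sequential convergence. For smooth data and fixed $\eps$, \citet{alcantara2026} reach a KKT residual $\delta$ with $\widetilde O(\delta^{-3})$ gradient evaluations, under a constraint qualification imposed at all active and infeasible points. They verify it for convex lower levels that have no nonconstant affine segment, and they name its further weakening as a topic for future work. The lasso just mentioned does have such segments. For other reformulations, \citet{lu2024} give a complexity bound polynomial in $1/\delta$, and \citet{bai2026} describe the accumulation points when the multipliers are unbounded.

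Linear rates without nondegeneracy conditions are classical for quadratic objectives over polyhedra \citep{luo1992}, and they extend to many piecewise quadratic objectives \citep{li2018}. The feasible set of $\VP$, however, is curved and in general nonconvex. A single ball constraint can already destroy the error bound behind a linear rate, and \citet{jiang2022} determine when this happens at global solutions of the trust region subproblem. For DC programs with smooth nonlinear constraints, \citet{yu2021} derive rates from a Kurdyka--\L ojasiewicz exponent, which they compute in certain convex settings.

In this paper we keep the algorithm and the data fixed and use only the freedom in the tolerance $\eps$. For definable data, we remove strict convexity for all but finitely many $\eps$, given a feasible start and a large initial penalty. On a compact domain we also bound the number of iterations by $O(\eps^{-1}\delta^{-1})$. For piecewise linear-quadratic data, we prove linear convergence for all but finitely many $\eps$. No isolatedness, strict complementarity or second-order condition is assumed. If the domain is compact and $F$ is convex, the worst-case number of iterations for such data has the exact order $\eps^{-1}\log(1/\delta)$. The main new tool is a gradient inequality for one quadratic function on the level sets of another, with control of the constant as the level tends to zero.

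Section \ref{sec:setup} recalls the relaxation and the algorithm, and Section \ref{sec:ineq} establishes the gradient inequalities. Section \ref{sec:theory} treats general DC programs and then proves the main result, Theorem \ref{thm:main}. Section \ref{sec:apps} applies it to hyperparameter tuning, and Section \ref{sec:sharp} shows in what sense it is sharp.

\section{Moreau envelope relaxation and iP-DwCA}\label{sec:setup}

\subsection{The relaxed problem}

Write $z=(x,y)$ and $\mathcal F(x)=\{y\in Y:g(x,y)\le0\}$. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. We work in the setting of \citet{gao2023}.

\begin{assumption}\label{a:bp}
The sets $X,Y$ are closed and convex, and $\mathcal O\supseteq X$ is open and convex. The components of $g$ are continuous and convex on $\mathcal O\times Y$, and $\mathcal F(x)\ne\emptyset$ for $x\in\mathcal O$. For some $\rho_f>0$, the function $f$ is continuous and $\rho_f$-weakly convex on $D=\{(x,y)\in\mathcal O\times Y:g(x,y)\le0\}$, and $f(x,\cdot)$ is convex for $x\in X$. The objective $F=F_1-F_2$ is bounded below on $C$, where $F_1$ is $\rho_F$-weakly convex on $C$ and $F_2$ is $\rho_F$-weakly convex on an open convex set containing $C$. Both $F_1$ and $f$ are locally Lipschitz on $C$.
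\end{assumption}

The open domain of $F_2$ makes its subgradients locally bounded, a property that the original analysis also uses. Fix $\gamma\in(0,1/\rho_f)$ and $\rho_v\ge\rho_f/(1-\gamma\rho_f)$. The Moreau envelope and its gap are
\[
v_\gamma(x,y)=\min_{y'\in\mathcal F(x)}\Big\{f(x,y')+\frac1{2\gamma}\|y'-y\|^2\Big\},\qquad G=f-v_\gamma .
\]
By Theorems 1--3 of \citet{gao2023} and their proofs, $G$ is nonnegative on $C$ and vanishes exactly when $y\in S(x)$, and $v_\gamma+\frac{\rho_v}2\|\cdot\|^2$ is finite and convex on $\mathcal O\times\R^m$. Hence $\VP$ has the form
\[
{\rm (DC)}_\eps\qquad \min_{z\in\Sigma}\ f_0(z):=g_0(z)-h_0(z)\quad\text{s.t.}\quad f_1(z):=g_1(z)-h_1(z)\le\eps
\]
with $\Sigma=C$ and
\begin{equation}\label{eq:data}
\begin{aligned}
g_0&=F_1+\tfrac{\rho_F}2\|\cdot\|^2, &\qquad h_0&=F_2+\tfrac{\rho_F}2\|\cdot\|^2,\\
g_1&=f+\tfrac{\rho_v}2\|\cdot\|^2, & h_1&=v_\gamma+\tfrac{\rho_v}2\|\cdot\|^2 .
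\end{aligned}
\end{equation}
These data satisfy the next assumption with $\mu=\rho_v-\rho_f$. It is in force whenever we discuss ${\rm (DC)}_\eps$.

\begin{assumption}\label{a:dc}
The set $\Sigma$ is closed and convex. The functions $g_0,g_1$ are convex and locally Lipschitz on $\Sigma$, and $g_1$ is $\mu$-strongly convex with $\mu>0$. The functions $h_0,h_1$ are finite and convex on an open convex set containing $\Sigma$. The function $f_0$ is bounded below on $\Sigma$.
\end{assumption}

We set $g_i=+\infty$ outside $\Sigma$, so the normal cone to $\Sigma$ is absorbed in $\partial g_i$. A feasible point $z$ is a \emph{KKT point} if, for some $\lambda\ge0$,
\[
0\in\partial g_0(z)-\partial h_0(z)+\lambda\big(\partial g_1(z)-\partial h_1(z)\big),\qquad \lambda\,(f_1(z)-\eps)=0 .
\]
For the data \eqref{eq:data}, this is the notion used by \citet{gao2023}.

\subsection{Algorithm steps}

The inexact proximal DC algorithm (iP-DCA) of \citet{ye2023} takes points $z^{-1},z^0\in\Sigma$ and positive parameters $\alpha,\beta_0,\delta_\beta,c_\beta$. With $r_k=\|z^k-z^{k-1}\|$, iteration $k\ge0$ consists of three steps.
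\begin{enumerate}
\item Choose any $\zeta_i^k\in\partial h_i(z^k)$ for $i=0,1$, and form
\begin{align*}
\ell_k(z)&=g_0(z)-h_0(z^k)-\ip{\zeta_0^k}{z-z^k}+\tfrac\alpha2\|z-z^k\|^2,\\
m_k(z)&=g_1(z)-h_1(z^k)-\ip{\zeta_1^k}{z-z^k}-\eps .
\end{align*}
\item With $\varphi_k=\ell_k+\beta_k\max\{m_k,0\}$, find $z^{k+1}\in\Sigma$ such that
\begin{equation}\label{eq:inexact}
\text{some } e^k\in\partial\varphi_k(z^{k+1})\text{ satisfies }\|e^k\|\le\alpha r_k/\sqrt2 .
\end{equation}
\item Put $t^{k+1}=\max\{m_k(z^{k+1}),0\}$. If $r_{k+1}<c_\beta\min\{1/\beta_k,\,t^{k+1}\}$, set $\beta_{k+1}=\beta_k+\delta_\beta$. Otherwise set $\beta_{k+1}=\beta_k$.
\end{enumerate}
iP-DwCA is this method applied to \eqref{eq:data}. Section 4.2 of \citet{gao2023} explains how to compute $\zeta_1^k$ from one proximal lower level problem. We omit the stopping test and call the resulting infinite sequence a \emph{run}.

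We will use the following known result. Throughout, ``definable'' means definable in a fixed o-minimal structure on the real field. All semi-algebraic sets and functions are definable.

\begin{theorem}[Gao et al., 2023, Theorem 13 and Remark 20]\label{thm:known}
Suppose that the data of ${\rm (DC)}_\eps$ are definable. If $\{z^k\}$ and $\{\beta_k\}$ are bounded, then $z^k$ converges to a KKT point.
\end{theorem}

\section{Gradient inequalities on level sets}\label{sec:ineq}

This section shows that a nearly stationary point of $q_0$ on $\{q_1=\eps\}$ has a value close to one of finitely many numbers. The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{Definable functions}

We use the following standard facts \citep{dries1996}.
\begin{itemize}
\item[(F1)] Infima, gradients and subdifferentials of definable functions are definable. A definable family of nonempty sets has a definable selection.
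\item[(F2)] Given finitely many definable functions on a definable set, the set is a finite union of definable $C^1$ manifolds on which all these functions are $C^1$. A definable $C^1$ function on such a manifold has finitely many critical values.
\item[(F3)] In a definable family of functions of one real variable, each domain splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval.
\end{itemize}
Applying (F3) to each coordinate shows that a definable family of curves $w(\cdot)$ in a bounded set has uniformly bounded length $\int\|\dot w\|$. The next lemma is a parametric form of the curve argument of \citet{kurdyka1998}. Gradients on a manifold are taken in the induced metric.

\begin{lemma}\label{lem:def}
Let $q_0,q_1$ be bounded definable $C^1$ functions on a bounded definable $C^1$ manifold $M$.
\begin{itemize}
\item[(i)] There are $K,J$ and, for each $\eps\in\R$, a set $V_\eps$ of at most $J$ numbers such that
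\[
\dist(q_0(w),V_\eps)\le K\|\nabla q_0(w)+\lambda\nabla q_1(w)\|\quad\text{whenever }\lambda\,(q_1(w)-\eps)=0 .
\]
\item[(ii)] For each $\theta>0$ there is $\eta>0$ such that $q_1(w)\le\theta\|\nabla q_1(w)\|$ whenever $0<q_1(w)<\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to treat points with $q_1(w)=\eps$, since the case $\lambda=0$ then follows by taking $q_1\equiv0$ and $\eps=0$. For $t\in q_0(\{q_1=\eps\})$ let
\[
\chi_\eps(t)=\inf\{\|\nabla q_0(w)+\lambda\nabla q_1(w)\|: q_0(w)=t,\ q_1(w)=\eps,\ \lambda\in\R\}.
\]
Let $V_\eps$ consist of the points and interval endpoints given by (F3) for $\chi_\eps$. If $t\notin V_\eps$, monotonicity gives an open interval $I$ joining $t$ to a point of $V_\eps$ on which $\chi_\eps\le\chi_\eps(t)$.

For $\sigma>0$ select a pair $(w(\tau),\lambda(\tau))$ that attains $\chi_\eps(\tau)$ to within $\sigma$, definably in $(\eps,\sigma,\tau)$. Since $q_0(w(\tau))=\tau$ and $q_1(w(\tau))=\eps$, for all but finitely many $\tau\in I$ we have
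\[
1=\ip{\nabla q_0+\lambda(\tau)\nabla q_1}{\dot w(\tau)}\le(\chi_\eps(t)+\sigma)\|\dot w(\tau)\| .
\]
Integration gives $|I|\le K(\chi_\eps(t)+\sigma)$, where $K$ is the uniform length bound. Now let $\sigma\downarrow0$.

(ii) Let $\chi(t)=\inf\{\|\nabla q_1(w)\|:q_1(w)=t\}$. Unless the claim is vacuous, $\chi$ is defined and monotone on some interval $(0,\eta)$. By (i), applied to $q_1$ with $\lambda=0$, it is positive there once $\eta$ is small. If $\chi$ is nonincreasing, then clearly $t/\chi(t)\to0$ as $t\downarrow0$. Otherwise select a definable curve with $q_1(w(\tau))=\tau$ and $\|\nabla q_1(w(\tau))\|\le2\chi(\tau)$. As above, $t\le2\chi(t)\int_0^t\|\dot w\|$, and the integral tends to zero with $t$.
\end{proof}

\subsection{Quadratic functions}

By a \emph{quadratic} we mean a polynomial of degree at most two on a Euclidean space or on an affine subspace of one. We begin with an elementary fact.

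\begin{lemma}\label{lem:quad}
Let $q$ be a quadratic.
\begin{itemize}
\item[(i)] There is a number $c_q$, equal to the critical value of $q$ if there is one, such that on every bounded set $|q-c_q|\le K\|\nabla q\|^2$ for some $K$.
\item[(ii)] There are $K,\eta>0$ such that $|q(w)|\le K\|\nabla q(w)\|^2$ whenever $|q(w)|\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
If $q$ has no critical point, then $\|\nabla q\|$ is bounded away from zero and both claims hold. Otherwise $q-c_q=\frac12\ip{\nabla q}{H^+\nabla q}$, where $H^+$ is the pseudoinverse of the Hessian. This gives (i) on the whole space, and (ii) when $c_q=0$. If $c_q\neq0$, take $\eta=|c_q|/2$, so that $|q|\le|q-c_q|$.
\end{proof}

The Lagrangian of two quadratics is cubic, so Lemma \ref{lem:quad} does not apply to it. The inequality nevertheless survives at all but finitely many levels. For quadratics $q_0,q_1$ with Hessians $A,B$, write
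\[
L_\eps(w,\lambda)=q_0(w)+\lambda(q_1(w)-\eps),\qquad H(\lambda)=A+\lambda B,\qquad \xi=\nabla q_0(w)+\lambda\nabla q_1(w).
\]

\begin{theorem}\label{thm:fixed}
Let $q_0,q_1$ be quadratics, and let $V_\eps$ be the finite set consisting of $0$ and the critical values of $L_\eps$. For all but finitely many $\eps$, the following holds: on every bounded set of pairs $(w,\lambda)$, there is $K$ with
\[
\dist(L_\eps(w,\lambda),V_\eps)\le K\big(\|\xi\|+|q_1(w)-\eps|\big)^2 .
\]
\end{theorem}

\begin{proof}
The set $V_\eps$ is finite by (F2). Let $Z(\lambda)$ be the affine set of critical points of $q_0+\lambda q_1$. It is the solution set of a linear system with matrix $H(\lambda)$. Outside a finite set $\Lambda^*\subset\R$, both $H(\lambda)$ and the augmented matrix of this system have their maximal ranks. So on $\R\setminus\Lambda^*$ the pseudoinverse $H(\lambda)^+$ is analytic and semi-algebraic, and $Z(\lambda)$ is either always empty or never empty.

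In the latter case let $\psi(\lambda)$ be the constant value of $q_0+\lambda q_1$ on $Z(\lambda)$. Given $\lambda\notin\Lambda^*$ and $w'\in Z(\lambda)$, the curve $\tau\mapsto w'-H(\tau)^+(\nabla q_0+\tau\nabla q_1)(w')$ lies in $Z(\tau)$ and equals $w'$ at $\tau=\lambda$. Differentiating $\psi$ along it gives
\begin{equation}\label{eq:envelope}
\psi'(\lambda)=q_1(w')\qquad\text{for all }\lambda\notin\Lambda^*\text{ and }w'\in Z(\lambda).
\end{equation}
We exclude the critical values of $\psi'$, and the critical value, if any, of $q_1|_{Z(\lambda)}$ for each $\lambda\in\Lambda^*$. These are finitely many values of $\eps$.

Fix any other $\eps$. By compactness, it suffices to prove the inequality near each critical point $(\bar w,\bar\lambda)$ of $L_\eps$. We claim that, near such a point,
\begin{equation}\label{eq:lam}
|\lambda-\bar\lambda|\le K\big(\|\xi\|+|q_1(w)-\eps|\big).
\end{equation}

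Suppose first that $\bar\lambda\in\Lambda^*$. Since $q_1(\bar w)=\eps$ is not a critical value of $q_1|_{Z(\bar\lambda)}$, there is $d\in\ker H(\bar\lambda)$ with $\ip{\nabla q_1(\bar w)}{d}\ne0$. We have $\xi=H(\bar\lambda)(w-\bar w)+(\lambda-\bar\lambda)\nabla q_1(w)$, and $H(\bar\lambda)$ is symmetric. Hence $\ip{\xi}{d}=(\lambda-\bar\lambda)\ip{\nabla q_1(w)}{d}$, which gives \eqref{eq:lam}.

Suppose next that $\bar\lambda\notin\Lambda^*$. Then $\psi'(\bar\lambda)=\eps$ by \eqref{eq:envelope}, and therefore $\psi''(\bar\lambda)\neq0$. Taking $w'=w-H(\lambda)^+\xi$ in \eqref{eq:envelope} gives $|\psi'(\lambda)-\eps|\le|q_1(w)-\eps|+K\|\xi\|$. This again gives \eqref{eq:lam}.

Finally,
\[
L_\eps(w,\lambda)-L_\eps(\bar w,\bar\lambda)=\big[L_\eps(w,\bar\lambda)-L_\eps(\bar w,\bar\lambda)\big]+(\lambda-\bar\lambda)(q_1(w)-\eps).
\]
By Lemma \ref{lem:quad}(i), the bracket has absolute value at most $K(\|\xi\|+|\lambda-\bar\lambda|)^2$. Now apply \eqref{eq:lam}.
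\end{proof}

For iteration bounds we need to know how the constant grows as $\eps\downarrow0$. When $q_0$ is convex, the exponent is the same in every dimension and for every $q_1$. The proof is in Appendix \ref{app}.

\begin{theorem}\label{thm:uniform}
Let $q_0,q_1$ be quadratics and $\Omega$ a bounded set. There are constants $K,J,\eps_0>0$ and $p\ge1$ and, for each $\eps\in(0,\eps_0]$, a set $V_\eps$ of at most $J$ numbers such that
\begin{equation}\label{eq:uniform}
\dist(q_0(w),V_\eps)\le\frac{K}{\eps^{p}}\,\frac{\|\xi\|^2}{1+\lambda}\qquad\text{whenever } w\in\Omega,\quad q_1(w)=\eps,\quad 0\le\lambda\le\frac1\eps .
\end{equation}
If $q_0$ is convex, one can take $p=1$.
\end{theorem}

\section{Convergence theory}\label{sec:theory}

We first analyze iP-DCA for a general problem ${\rm (DC)}_\eps$, and then specialize to \eqref{eq:data}.

\subsection{Inexact proximal DC algorithm for a general DC program}

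A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra on each of which it agrees with a quadratic. We say that ${\rm (DC)}_\eps$ is PLQ if $g_0,g_1$ are PLQ and $h_0,h_1$ are restrictions of convex PLQ functions. Such data are semi-algebraic.

By \eqref{eq:inexact}, $z^{k+1}$ minimizes $\max_{0\le\lambda\le\beta_k}(\ell_k+\lambda m_k)-\ip{e^k}{\cdot}$. The minimax theorem gives $\lambda_k\in[0,\beta_k]$ such that
\begin{equation}\label{eq:saddle}
z^{k+1}\text{ minimizes }\ell_k+\lambda_km_k-\ip{e^k}{\cdot},\qquad \lambda_km_k(z^{k+1})=\beta_kt^{k+1}.
\end{equation}
In particular, $t^{k+1}>0$ implies $\lambda_k=\beta_k$, and $\lambda_k>0$ implies $m_k(z^{k+1})=t^{k+1}$. We measure progress by the \emph{KKT residual}
\[
R_k=\alpha r_k+(\alpha+1+\lambda_k)\,r_{k+1}.
\]
The name is justified by the following consequence of \eqref{eq:inexact} and \eqref{eq:saddle}:
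\begin{equation}\label{eq:res}
\dist\big(\zeta_0^k+\lambda_k\zeta_1^k,\ \partial(g_0+\lambda_kg_1)(z^{k+1})\big)+(1+\lambda_k)\|z^{k+1}-z^k\|\le R_k .
\end{equation}

Following \citet{liu2019} and \citet{gao2023}, we treat the subgradients as extra variables. Let
\begin{gather*}
\mathcal W=\{w=(z,z',\zeta_0,\zeta_1): z,z'\in\Sigma,\ \zeta_i\in\partial h_i(z')\},\\
Q_i(w)=g_i(z)-h_i(z')-\ip{\zeta_i}{z-z'},\qquad w^k=(z^{k+1},z^k,\zeta_0^k,\zeta_1^k).
\end{gather*}
Then $Q_i(w)\ge f_i(z)$ and $Q_1(w^k)=\eps+m_k(z^{k+1})$. With the conventions $Q_0(w^{-1})=f_0(z^0)$ and $t^0=\max\{f_1(z^0)-\eps,0\}$, put
\[
\Psi_k=Q_0(w^{k-1})+\beta_kt^k+\frac{3\alpha}8r_k^2,\qquad
\Delta_k=\frac\alpha8r_k^2+\Big(\frac\alpha8+\frac{\mu\lambda_k}2\Big)r_{k+1}^2 .
\]

\begin{lemma}\label{lem:descent}
For every $k\ge0$ we have
\[
\Psi_{k+1}-(\beta_{k+1}-\beta_k)t^{k+1}\le\Psi_k-\Delta_k\qquad\text{and}\qquad \Delta_k\ge\frac{c\,R_k^2}{1+\lambda_k},
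\]
where $c>0$ depends only on $\alpha$ and $\mu$.
\end{lemma}

\begin{proof}
The function minimized in \eqref{eq:saddle} is $(\alpha+\mu\lambda_k)$-strongly convex. Comparing its values at $z^k$ and $z^{k+1}$ gives
\[
f_0(z^k)+\lambda_k(f_1(z^k)-\eps)\ge Q_0(w^k)+\beta_kt^{k+1}+\Big(\alpha+\frac{\mu\lambda_k}2\Big)r_{k+1}^2-\|e^k\|r_{k+1}.
\]
The left side is at most $Q_0(w^{k-1})+\beta_kt^k$. Also $\|e^k\|r_{k+1}\le\frac\alpha4r_k^2+\frac\alpha2r_{k+1}^2$. This proves the first inequality. The second follows from $R_k^2\le2\alpha^2r_k^2+2(\alpha+1)^2(1+\lambda_k)^2r_{k+1}^2$.
\end{proof}

For definable data, (F2) covers $\mathcal W$ by finitely many definable $C^1$ manifolds $M\subseteq\mathcal W$ on which $g_i(z)$ and $h_i(z')$ are $C^1$ functions of $w$. We call them \emph{cells}.

For PLQ data, the graphs of $\partial h_i$ are finite unions of polyhedra \citep[Proposition 12.30]{rw2009}. So $\mathcal W$ is a finite union of polyhedra on which $g_i(z)$ and $h_i(z')$ are quadratic. In this case we take as cells the relative interiors of the faces of these polyhedra. On each cell, $Q_0$ and $Q_1$ then agree with quadratics defined on its affine hull.

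In both cases the cells do not depend on $\eps$. The next lemma rests on the projection formula of \citet{bolte2007}, which is elementary for convex functions.

\begin{lemma}\label{lem:grad}
If $M$ is a cell containing $w^k$, then
\[
\|\nabla_M(Q_0+\lambda_kQ_1)(w^k)\|\le R_k,\qquad \|\nabla_MQ_1(w^k)\|\le\dist(0,\partial m_k(z^{k+1}))+r_{k+1}.
\]
\end{lemma}

\begin{proof}
Let $(\dot z,\dot z',\dot\zeta_0,\dot\zeta_1)$ be a unit tangent vector to $M$ at $w^k$, and let $s\in\partial(g_0+\lambda_kg_1)(z^{k+1})$. The functions $(g_0+\lambda_kg_1)(z)-\ip{s}{z}$ and $h_i(z')-\ip{\zeta_i^k}{z'}$ attain their minima over $M$ at $w^k$, so their derivatives vanish there. The derivative of $Q_0+\lambda_kQ_1$ is therefore
\[
\ip{s-\zeta_0^k-\lambda_k\zeta_1^k}{\dot z}-\ip{\dot\zeta_0+\lambda_k\dot\zeta_1}{z^{k+1}-z^k},
\]
and \eqref{eq:res} gives the first bound. In the same way, the derivative of $Q_1$ equals $\ip{s}{\dot z}-\ip{\dot\zeta_1}{z^{k+1}-z^k}$ for every $s\in\partial m_k(z^{k+1})$. This gives the second bound.
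\end{proof}

We now bound the penalty parameters. Define
\[
\mathcal E=\{f_1(z): z\in\Sigma,\ \partial g_1(z)\cap\partial h_1(z)\ne\emptyset\},\qquad
\Gamma=f_0(z^0)-\inf_\Sigma f_0+\frac{3\alpha}8r_0^2 .
\]
The extended constraint qualification of \citet{ye2023} holds on all of $\Sigma$ exactly when $\mathcal E\cap[\eps,\infty)=\emptyset$. It turns out that only a short interval above $\eps$ matters. The proof divides the merit function by the penalty parameter, as in \citet{auslender2013} and \citet{alcantara2026}. The finiteness statement is a DC counterpart of a result of \citet{bolte2018} for smooth constraints.

\begin{proposition}\label{prop:penalty}
For definable data, $\mathcal E$ is finite. For arbitrary data, if $\{z^k\}$ is bounded and
\begin{equation}\label{eq:window}
\mathcal E\cap\Big[\eps,\ \max\{\eps,f_1(z^0)\}+\frac{\Gamma}{\beta_0}\Big]=\emptyset,
\end{equation}
then $\{\beta_k\}$ is bounded.
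\end{proposition}

\begin{proof}
By (F2), cover $\Sigma$ by finitely many definable manifolds on which $g_1$ and $h_1$ are $C^1$. If $\zeta\in\partial g_1(z)\cap\partial h_1(z)$, then both $g_1-\ip{\zeta}{\cdot}$ and $h_1-\ip{\zeta}{\cdot}$ are minimized at $z$. So $z$ is a critical point of $f_1$ on its manifold, and (F2) shows that $\mathcal E$ is finite.

For the second claim, consider
\[
\frac{\Psi_k-\inf f_0}{\beta_k}=t^k+\frac{Q_0(w^{k-1})-\inf f_0+\frac{3\alpha}8r_k^2}{\beta_k}.
\]
The last numerator is nonnegative and $\beta_k$ is nondecreasing. So Lemma \ref{lem:descent} shows that this quantity is nonincreasing in $k$. Hence
\begin{equation}\label{eq:level}
f_1(z^k)\le\eps+t^k\le\eps+t^0+\Gamma/\beta_0\qquad\text{for all }k.
\end{equation}
Suppose that $\beta_k\to\infty$. At the iterations where it increases, we have $t^{k+1}>0$, $\lambda_k=\beta_k$ and $r_{k+1}<c_\beta/\beta_k$. Along a subsequence of these iterations, $z^k$ and $z^{k+1}$ tend to some $\hat z$, and $\zeta_1^k\to\zeta\in\partial h_1(\hat z)$.

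For fixed $z\in\Sigma$, \eqref{eq:saddle} gives $m_k(z^{k+1})\le m_k(z)+O(1/\beta_k)$ along the subsequence. In the limit this says that $\zeta\in\partial g_1(\hat z)$, so $f_1(\hat z)\in\mathcal E$. Moreover $m_k(z^{k+1})>0$ gives $f_1(\hat z)\ge\eps$. Together with \eqref{eq:level}, this contradicts \eqref{eq:window}.
\end{proof}

The next theorem applies to any initial point and any choice of subgradients.

\begin{theorem}\label{thm:linear}
Suppose that ${\rm (DC)}_\eps$ is PLQ. There is a finite set $\mathcal E'$, depending only on $g_0,g_1,h_0,h_1$, such that for $\eps\notin\mathcal E'$ every run with bounded $\{z^k\}$ and $\{\beta_k\}$ converges R-linearly to a KKT point.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:fixed} to $Q_0,Q_1$ on the affine hull of each cell, and let $\mathcal E'$ collect the excluded levels.

For large $k$ the penalty parameter is constant, so $\Psi_{k+1}\le\Psi_k-\Delta_k$. Since $\Psi_k\ge\inf f_0$, the sequence $\Psi_k$ decreases to a limit $\Psi_\infty$, and $\Delta_k$ and $r_k$ tend to zero. Eventually $r_{k+1}<c_\beta/\beta_k$, and as no increase occurs, Step 3 forces $t^{k+1}\le r_{k+1}/c_\beta$.

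The pairs $(w^k,\lambda_k)$ are bounded, and by \eqref{eq:saddle},
\[
\Psi_{k+1}=Q_0(w^k)+\lambda_k(Q_1(w^k)-\eps)+\tfrac{3\alpha}8r_{k+1}^2 .
\]
If $\lambda_k>0$, then $|Q_1(w^k)-\eps|=t^{k+1}\le R_k/c_\beta$, and we use Theorem \ref{thm:fixed} on a cell containing $w^k$. If $\lambda_k=0$, we use Lemma \ref{lem:quad}(i) instead. With Lemmas \ref{lem:descent} and \ref{lem:grad}, we obtain a finite set $V$ and a constant $T$ such that, for large $k$,
\begin{equation}\label{eq:key}
\dist(\Psi_{k+1},V)\le T\Delta_k .
\end{equation}
Thus $\Psi_\infty\in V$, and eventually $\Psi_\infty$ is the point of $V$ nearest to $\Psi_{k+1}$. Since $\Delta_k\le\Psi_k-\Psi_{k+1}$, inequality \eqref{eq:key} then gives $\Psi_{k+1}-\Psi_\infty\le\frac T{T+1}(\Psi_k-\Psi_\infty)$. As $\frac\alpha8r_k^2\le\Psi_k-\Psi_\infty$, the sequence $z^k$ has a limit $\bar z$, and
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}\le\Big(\frac T{T+1}\Big)^{1/2}\le1-\frac1{2(T+1)} .
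\end{equation}
The limit is a KKT point by Theorem \ref{thm:known}.
\end{proof}

We turn to bounds that hold from the first iteration and are uniform in $\eps$. They require an estimate of the multipliers that does not involve $\beta_k$.

\begin{lemma}\label{lem:mult}
Suppose that $\Sigma$ is compact and the data are definable. For small $\eps>0$ there are numbers $\Lambda_\eps\ge1$, depending only on $\eps$, $\alpha$ and the data, such that $\eps\Lambda_\eps\to0$ as $\eps\downarrow0$ and
\[
f_1(z^k)\le\eps\quad\Longrightarrow\quad\lambda_k\le\Lambda_\eps .
\]
For PLQ data one can take $\Lambda_\eps=K\eps^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume $\lambda_k\ge\eps^{-1/2}$, so that $m_k(z^{k+1})\ge0$. By compactness, $\ell_k-\ip{e^k}{\cdot}$ is Lipschitz on $\Sigma$ with a constant $L$ depending only on $\alpha$ and the data. By \eqref{eq:saddle}, $z^{k+1}$ then minimizes $m_k+(L/\lambda_k)\|\cdot-z^{k+1}\|$. So some $s\in\partial m_k(z^{k+1})$ has $\|s\|\le L/\lambda_k$. Strong convexity gives
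\[
0\ge m_k(z^k)\ge m_k(z^{k+1})-\|s\|r_{k+1}+\tfrac\mu2r_{k+1}^2 .
\]
Hence $r_{k+1}\le2\|s\|/\mu$ and $m_k(z^{k+1})\le\|s\|^2/(2\mu)$. By Lemma \ref{lem:grad},
\[
\eps\le Q_1(w^k)\le K\eps,\qquad\|\nabla_MQ_1(w^k)\|\le K/\lambda_k .
\]
Lemma \ref{lem:def}(ii), applied on the finitely many cells, gives $\eps\lambda_k=o(1)$ uniformly as $\eps\downarrow0$. For PLQ data, Lemma \ref{lem:quad}(ii) gives $\eps\le K/\lambda_k^2$.
\end{proof}

Let $N(\delta)$ be the total number of iterations $k$ with $R_k>\delta$.

\begin{theorem}\label{thm:complexity}
Suppose that $\Sigma$ is compact and the data are definable. There are $K,c,\eps_0>0$, depending only on $\alpha$ and the data, such that the following hold for every $\eps\in(0,\eps_0]$ and every run with $f_1(z^0)\le\eps$ and $\beta_0>\Lambda_\eps$.
\begin{itemize}
\item[(i)] All iterates are feasible, $\beta_k=\beta_0$ for all $k$, and $z^k$ converges to a KKT point $\bar z$. Moreover $N(\delta)\le K\Lambda_\eps/\delta$ for all $\delta>0$.
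\item[(ii)] For PLQ data there is $p\ge1$, depending only on the data, such that
\[
N(\delta)\le K\eps^{-p}\log(1/\delta)\quad(0<\delta\le\eps),\qquad\limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}\le1-c\,\eps^p .
\]
If $Q_0$ is convex on every cell, one can take $p=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\eps_0\le1/2$ so small that $\Lambda_\eps<1/\eps$ for $\eps\le\eps_0$. If $z^k$ is feasible, then $\lambda_k\le\Lambda_\eps<\beta_k$, so $t^{k+1}=0$. Then $z^{k+1}$ is feasible and $\beta_{k+1}=\beta_k$. By induction this holds for all $k$, and Theorem \ref{thm:known} gives convergence. For all $k$ we now have
\begin{equation}\label{eq:feas}
\Psi_{k+1}=Q_0(w^k)+\tfrac{3\alpha}8r_{k+1}^2\le\Psi_k-\Delta_k,\qquad\lambda_k(Q_1(w^k)-\eps)=0 .
\end{equation}
The set $\mathcal W$ is bounded, $R_k\le K\Lambda_\eps$, and $\Delta_k\le\Psi_0-\inf f_0\le K$. Note also that
\begin{equation}\label{eq:sep}
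\Psi_{k+1}-\Psi_{k'+1}\ge\Delta_{k'}\qquad\text{for }k<k'.
\end{equation}

(i) Apply Lemma \ref{lem:def}(i) on each cell. By \eqref{eq:feas}, Lemma \ref{lem:grad} and $r_{k+1}^2\le KR_k$, we get $\dist(\Psi_{k+1},V_\eps)\le KR_k$ for a set $V_\eps$ of cardinality bounded independently of $\eps$.

Consider the iterations with $\eta<R_k\le2\eta$, which exist only if $\eta\le K\Lambda_\eps$. Their values $\Psi_{k+1}$ lie within $2K\eta$ of $V_\eps$. By \eqref{eq:sep} and Lemma \ref{lem:descent}, these values are at least $c\eta^2/\Lambda_\eps$ apart. So there are at most $K\Lambda_\eps/\eta$ such iterations. Summing over $\eta=\delta,2\delta,4\delta,\dots$ proves (i).

(ii) Use Theorem \ref{thm:uniform} on each cell when $\lambda_k>0$, and Lemma \ref{lem:quad}(i) when $\lambda_k=0$. A quadratic that is convex on a cell is convex on its affine hull. With Lemmas \ref{lem:descent} and \ref{lem:grad}, we find that \eqref{eq:key} holds for all $k\ge0$, with $T=K\eps^{-p}$ and a set $V=V_\eps$ of bounded cardinality. The rate follows from \eqref{eq:rate}.

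For the iterations with $\eta<\Delta_k\le2\eta$, the values $\Psi_{k+1}$ lie within $2T\eta$ of $V_\eps$ and are more than $\eta$ apart. So there are at most $|V_\eps|(4T+1)$ of them. If $R_k>\delta$ and $\delta\le\eps$, then $c\delta^3\le\Delta_k\le K$. This range is covered by $K\log(1/\delta)$ intervals $(\eta,2\eta]$, which proves the bound on $N(\delta)$.
\end{proof}

\subsection{Convergence of iP-DwCA}

We return to the data \eqref{eq:data}, for which $f_0=F$ and $f_1=G$. We first record that $\mathcal E$ has no positive element in the cases treated earlier. The criterion is that of \citet{alcantara2026} for smooth problems, and the argument follows Proposition 17 of \citet{gao2023}.

\begin{proposition}\label{prop:segments}
Suppose that Assumption \ref{a:bp} holds and that, for each $x\in X$, the function $f(x,\cdot)$ is constant on every segment of $\mathcal F(x)$ on which it is affine. Then $\mathcal E\subseteq\{0\}$.
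\end{proposition}

\begin{proof}
Let $(\zeta_x,\zeta_y)\in\partial g_1(x,y)\cap\partial h_1(x,y)$, and let $\tilde y$ attain the minimum in $v_\gamma(x,y)$. Then $u:=\zeta_y-\rho_vy$ equals $\nabla_yv_\gamma(x,y)=(y-\tilde y)/\gamma$. It is a subgradient of the restriction of $f(x,\cdot)$ to $\mathcal F(x)$, both at $y$ and at $\tilde y$. So $f(x,\cdot)$ is affine on $[\tilde y,y]$, and $f(x,y)-f(x,\tilde y)=\gamma\|u\|^2$. The hypothesis forces $u=0$, and then $G(x,y)=0$.
\end{proof}

The linear rates need one more assumption.

\begin{assumption}\label{a:plq}
The sets $X$ and $\cl D$ are polyhedra, and $f$ is the restriction of a PLQ function on $\cl D$. The function $F_1$ is PLQ on $C$. The function $F_2$ is PLQ and $\rho_F$-weakly convex on a polyhedron whose interior contains $C$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:bp} holds and that the sets and functions in it are definable. Let $z^k=(x^k,y^k)$ be generated by iP-DwCA with $\eps>0$.
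\begin{itemize}
\item[(a)] The set $\mathcal E$ is finite. If $\{z^k\}$ is bounded and \eqref{eq:window} holds, then $\{\beta_k\}$ is bounded and $z^k$ converges to a KKT point of $\VP$. Condition \eqref{eq:window} holds for every $\eps\notin\mathcal E$ when $G(z^0)\le\eps$ and $\beta_0$ is large enough. It holds for all $\eps$, $z^0$ and $\beta_0$ under the hypothesis of Proposition \ref{prop:segments}, and in particular for a strictly convex lower level.
\item[(b)] Under Assumption \ref{a:plq}, for all but finitely many $\eps$, every run with bounded $\{z^k\}$ and $\{\beta_k\}$ converges R-linearly. This includes every run covered by (a).
\item[(c)] Let $C$ be compact. There are $K,c,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and all runs with $G(z^0)\le\eps$ and $\beta_0\ge1/\eps$. The iterates are feasible, the penalty parameter is never increased, $z^k$ converges to a KKT point $\bar z$, and
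\[
N(\delta)\le\frac{K}{\eps\,\delta}\qquad(\delta>0).
\]
\item[(d)] In (c), suppose also that Assumption \ref{a:plq} holds. Then the condition on $\beta_0$ can be weakened to $\beta_0\ge K\eps^{-1/2}$, and for some $p\ge1$ independent of $\eps$ and of the run,
\[
N(\delta)\le K\eps^{-p}\log(1/\delta)\quad(0<\delta\le\eps),\qquad\limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}\le1-c\,\eps^{p}.
\]
If $F_1$ is convex and $F_2=0$, one can take $p=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) combines Propositions \ref{prop:penalty} and \ref{prop:segments} with Theorem \ref{thm:known}. Part (c) is Theorem \ref{thm:complexity}(i), since $\Lambda_\eps<1/\eps$ for small $\eps$.

For (b) and (d) we check that the data \eqref{eq:data} are PLQ. The set $D$ is closed in $\mathcal O\times\R^m$, so $C=\cl D\cap(X\times\R^m)$ is a polyhedron. The claim is then clear for $g_0$, $g_1$ and $h_0$. For $h_1$, consider
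\[
(x,y,y')\mapsto f(x,y')+\frac1{2\gamma}\|y'-y\|^2+\frac{\rho_v}2\|(x,y)\|^2,\qquad (x,y')\in\cl D .
\]
This function is PLQ. It is the sum of the convex function $f(x,y')+\frac{\rho_f}2\|(x,y')\|^2$ and a quadratic form, and the form is convex because $\rho_v\ge\rho_f$, $1/\gamma>\rho_f$ and $(1/\gamma-\rho_f)(1/\gamma+\rho_v)\ge1/\gamma^2$. Its infimum over $y'$ equals $h_1$ on $\mathcal O\times\R^m$. A partial infimum of a convex PLQ function that is finite somewhere is again convex PLQ \citep[Proposition 11.32]{rw2009}. So Theorems \ref{thm:linear} and \ref{thm:complexity}(ii) apply.

Finally, if $F_2=0$, then $\zeta_0=\rho_Fz'$ on $\mathcal W$, and $Q_0(w)=F_1(z)+\frac{\rho_F}2\|z-z'\|^2$. This is convex when $F_1$ is convex.
\end{proof}

Part (a) contains the strictly convex case of \citet{gao2023} and covers every convex lower level in the present setting. A start with $G(z^0)\le\eps$ is easy to obtain: any feasible $\eps$-optimal point $y^0$ of $(P_{x^0})$ will do, because $v_\gamma(x^0,y^0)$ is at least the optimal value of $(P_{x^0})$.

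\begin{remark}
As in \citet{gao2023}, the limit is a KKT point of the relaxation, and it need not solve (BP). The constants in Theorem \ref{thm:main} depend on the instance, in particular on the number of cells, and on $\alpha,\gamma,\rho_v,\rho_F$. We make no claim about their growth with the dimension. We also count convex subproblems, whereas \citet{lu2024} and \citet{alcantara2026} count first-order operations for classes of problems that need not be definable.
\end{remark}

\section{Hyperparameter tuning examples}\label{sec:apps}

In this section $X$ is a compact box in $\mathcal O=(0,\infty)^n$, $Y$ is a compact box with the origin in its interior, and there is no constraint $g$. The validation loss $F=F_1$ is convex and PLQ, and $F_2=0$.

\subsection{Lasso and linear support vector machines}

Let
\[
f(x,y)=\ell(y)+\sum_{j=1}^nx_jP_j(y),
\]
where $\ell$ is finite, convex and PLQ, and each $P_j$ is a maximum of finitely many affine functions. With a squared, Huber or quantile loss $\ell$, this includes the lasso, the weighted lasso and the fused lasso, with or without a fixed ridge term. It also includes the linear support vector machine, where $\ell$ is half the squared norm of the weight vector and the $P_j$ are sums of hinge losses.

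Let $L_j$ be a Lipschitz constant of $P_j$. For $s\in\partial P_j(y)$ and $x_j'\ge0$,
\[
x_j'P_j(y')\ge x_jP_j(y)+(x_j'-x_j)P_j(y)+x_j\ip{s}{y'-y}-L_j|x_j'-x_j|\,\|y'-y\| .
\]
So $f$ is weakly convex with modulus $\sum_jL_j$. It is also PLQ, and Assumptions \ref{a:bp} and \ref{a:plq} hold. Theorem \ref{thm:main}(d) therefore applies with $p=1$ to every data set.

For the lasso, suppose that the training design matrix has a null vector $d\ne0$. Then $t\mapsto f(x,td)$ is affine and nonconstant for small $t\ge0$. So the strict convexity condition of \citet{gao2023} and the segment condition of \citet{alcantara2026} both fail.

\subsection{Elastic net and sparse group lasso}

\citet[Sections 6.1 and 6.2]{gao2023} verify weak convexity for the elastic net with both weights tuned and for the sparse group lasso. These models are semi-algebraic but in general not PLQ, so we obtain parts (a) and (c) of Theorem \ref{thm:main}. For the sparse group lasso, no rank condition on the design matrix is needed.

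\section{Worst-case examples}\label{sec:sharp}

In the examples below, $X=[0,1]$, there is no constraint $g$, and $\gamma=1$, $\rho_f=1/2$, $\rho_v=1$, $\rho_F=0$, $F_2=0$. Subproblems are solved exactly. Except in Section \ref{sec:degree}, the data do not depend on $x$, so $x^k$ is constant and we suppress it.

\subsection{Tolerance, initial point and penalty size}

Let $Y=[0,3]$ and $f(y)=y+\max\{y-2,0\}^2$. The proximal point is $\max\{y-1,0\}$. Hence $G(y)=y-y^2/2$ on $[0,1]$ and $G(y)=1/2+\max\{y-2,0\}^2$ on $[1,3]$, and $\mathcal E=\{0,1/2\}$.

Take $F(y)=-y$ and $\eps=1/2$. The feasible set is $[0,2]$, and $G'=0$ wherever the constraint is active. So there is no KKT point, and some tolerances must be excluded in Theorem \ref{thm:main}(a).

Next take $F(y)=(y-3/2)^2$, $y^0=3/2$ and any $\eps<1/2$. Both $\ell_k$ and $m_k$ are minimized at $3/2$. The run stays at this infeasible point, and $\beta_k\to\infty$. So some condition on the initialization is needed as well.

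Finally, let $Y=[-1,1]$, $f(y)=y^2/2$ and $F(y)=-y$, so that $G(y)=y^2/4$. For $\eps<1/4$, the only KKT point is $y=2\sqrt\eps$, with multiplier $\eps^{-1/2}$. Since $\lambda_k\le\beta_k$, the order of the penalty threshold in Theorem \ref{thm:main}(d) cannot be lowered.

\subsection{The linear rate}

Let $Y=\{y\in\R^2:|y_2|\le y_1\le1/2\}$ and $f(y)=y_1$. The proximal point is $0$ whenever $y_1+|y_2|\le1$, so $G(y)=y_1-\|y\|^2/2$ on $Y$. For a parameter $a\ge0$, take the strongly convex quadratic
\[
F(y)=-y_1+\tfrac12\|y\|^2+\tfrac12(y_1-a)^2=-G(y)+\tfrac12(y_1-a)^2 .
\]

\begin{proposition}\label{prop:lower}
Fix $\alpha$, and let $\eps>0$ be small and $\beta_0\ge2$. Start at the point $y^0\in Y$ with $y_2^0=\eps/2$ and $G(y^0)=\eps$.
\begin{itemize}
\item[(i)] If $a=0$, then $y^k$ converges to a point $\bar y$ with $\|y^k-\bar y\|\ge\frac\eps2(1-K\eps)^k$. For $\delta\le\eps^3$, we have $R_k>\delta$ for all $k\le c\,\eps^{-1}\log(1/\delta)$. The constants $K,c$ depend only on $\alpha$.
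\item[(ii)] If $a=1-\sqrt{1-2\eps}$, then $y^k$ converges and $\beta_k$ is constant, but the convergence is not R-linear.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases $0\le a\le y_1^0=\eps+O(\eps^2)$. Let $P=F+\beta_0\max\{G-\eps,0\}$. Since $\beta_0\ge2$,
\[
P(y)+\eps\ge\tfrac12(y_1-a)^2+|G(y)-\eps|,\qquad P(y^0)+\eps=\tfrac12(y_1^0-a)^2 .
\]
Suppose that $y\in Y$ and $P(y)\le P(y^0)$. Then $y_1\le y_1^0$ and $y_1\ge G(y)\ge\eps-O(\eps^2)$. Also $F(y)\le F(y^0)$, and $F$ is the sum of $y_2^2/2$ and a decreasing function of $y_1\in[0,1/2]$. Therefore
\begin{equation}\label{eq:box}
y_1=\eps+O(\eps^2),\qquad|y_2|\le\eps/2,
\end{equation}
and $y$ is an interior point of $Y$.

Assume inductively that $\beta_k=\beta_0$ and $P(y^k)\le P(y^0)$. Then $P(y^{k+1})\le\varphi_k(y^{k+1})\le\varphi_k(y^k)=P(y^k)$, so both iterates satisfy \eqref{eq:box}. Here $m_k(y)=G(y)-\eps+\|y-y^k\|^2$. With $d=y^{k+1}-y^k$, the optimality condition in \eqref{eq:saddle} reads
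\begin{equation}\label{eq:ex}
(1-\lambda_k)(1-y_1^{k+1}+2d_1)=y_1^{k+1}-a+(\alpha+2)d_1,\qquad d_2=-\frac{1-\lambda_k}{\alpha+2\lambda_k}\,y_2^{k+1}.
\end{equation}
Since $d_1=O(\eps^2)$, we get $1-\lambda_k=\eps-a+O(\eps^2)$. Thus $0<\lambda_k<\beta_0$, so $m_k(y^{k+1})=0$ and $\beta_{k+1}=\beta_0$. This completes the induction.

By Theorem \ref{thm:known} and \eqref{eq:ex}, the pairs $(y^k,\lambda_k)$ have a limit $(\bar y,\bar\lambda)$, and
\[
G(\bar y)=\eps,\qquad(1-\bar\lambda)(1-\bar y_1)=\bar y_1-a,\qquad(1-\bar\lambda)\,\bar y_2=0 .
\]

In case (i), $1-\lambda_k\in[\eps/2,2\eps]$, so $\bar y_2=0$. By \eqref{eq:ex}, $y_2^k\ge\frac\eps2(1-K\eps)^k$ and $R_k\ge|d_2|\ge c\,\eps^2(1-K\eps)^{k}$. Both claims follow.

In case (ii), $G(a,0)=\eps$. So on the curve $G=\eps$ in $Y$, the conditions $y_1=a$ and $y_2=0$ are equivalent. The three equations then force $\bar y=(a,0)$ and $\bar\lambda=1$. By \eqref{eq:ex}, $y_2^k>0$ and $y_2^{k+1}/y_2^k\to1$, which rules out R-linear convergence.
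\end{proof}

Part (i) concerns one fixed instance, and it shows that both bounds of Theorem \ref{thm:main}(d) with $p=1$ are attained up to constants. Part (ii) shows that, for a fixed small $a>0$, the tolerance $\eps=a-a^2/2$ must be excluded in Theorem \ref{thm:main}(b).

\subsection{Data of higher degree}\label{sec:degree}

Let $Y=[0,1]$, $f=0$ and $F(x,y)=x^j$ with an integer $j\ge3$. For any $\eps>0$ and small $x^0>0$, the constraint is never active in the subproblems, and $x^{k+1}+(j/\alpha)(x^{k+1})^{j-1}=x^k$. Hence $(x^{k+1})^{2-j}-(x^k)^{2-j}\to j(j-2)/\alpha$. So $x^k$ is of order $k^{-1/(j-2)}$, and $N(\delta)$ is of order $\delta^{-(j-2)/(j-1)}$.

The case $j=3$ shows that Theorem \ref{thm:main}(b) does not extend to cubic data. Letting $j\to\infty$ shows that the exponent of $\delta$ in Theorem \ref{thm:main}(c) cannot be improved.

\appendix

\section{Proof of Theorem \ref{thm:uniform}}\label{app}

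We may assume that $\Omega$ is an open ball and that $\eps_0\le1$.

For general $q_0$, take the sets $V_\eps$ of Theorem \ref{thm:fixed}. They form a semi-algebraic family of finite sets, so their cardinalities are bounded. For small $\eps>0$, the least constant in Theorem \ref{thm:fixed} on $\Omega\times[0,1/\eps]$ is finite and is a semi-algebraic function of $\eps$. It is therefore bounded by a power of $1/\eps$ near zero. Since $1+\lambda\le2/\eps$, this gives \eqref{eq:uniform} for some $p$.

From now on $A\succeq0$, and we prove \eqref{eq:uniform} with $p=1$. The pair $(w,\lambda)$ is as in \eqref{eq:uniform}. All constants and neighborhoods are independent of $\eps$, and each step adds a bounded number of points to $V_\eps$.

\paragraph{Step 1: reductions.}
Let $\theta\in(0,1/2]$ be a small constant. If $\|\xi\|\ge\theta\eps(1+\lambda)$, then Lemma \ref{lem:def}(i) with $M=\Omega$ already gives \eqref{eq:uniform}. So we assume
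\begin{equation}\label{eq:small}
\|\xi\|\le\theta\eps(1+\lambda)\le2\theta .
\end{equation}
Since $[0,\infty]$ is compact, it suffices to treat $\lambda$ in some neighborhood of each $\bar\lambda\in[0,\infty]$. We then take the smallest of the finitely many values of $\theta$ and $\eps_0$.

We use the following observation several times. Let $\hat\lambda$ be a fixed number, and let $\lambda$ range over a bounded set. Then
\begin{equation}\label{eq:freeze}
\text{\eqref{eq:uniform} holds for all pairs with }|\lambda-\hat\lambda|\le K\|\xi\|/\sqrt\eps .
\end{equation}
Indeed, $q=q_0+\hat\lambda q_1$ then satisfies $\|\nabla q(w)\|\le K\|\xi\|/\sqrt\eps$. Lemma \ref{lem:quad}(i) gives $|q_0(w)-(c_q-\hat\lambda\eps)|\le K\|\xi\|^2/\eps$, and we add $c_q-\hat\lambda\eps$ to $V_\eps$.

\paragraph{Step 2: the case $\bar\lambda=0$.}
By \eqref{eq:freeze} with $\hat\lambda=0$, it suffices to show that $\|\xi\|\le\theta\lambda\sqrt\eps$ is impossible for small $\lambda>0$. Suppose that it holds. Then $\|\nabla q_0(w)\|\le K\lambda$, so for a small neighborhood $q_0$ must have a critical point.

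Let $w_0$ be the projection of $w$ onto the affine set $Z=\arg\min q_0$, and put $u=w-w_0$. Then $\nabla q_0(w)=Au$ and $u\perp\ker A$. Hence $\ip{Au}{u}\ge c\|u\|^2$ and $\|u\|\le K\lambda$. Using $\lambda\nabla q_1(w)=\xi-Au$, we obtain
\[
q_1(w_0)=\eps+\frac{\ip{Au}{u}-\ip{\xi}{u}}{\lambda}+\frac12\ip{Bu}{u}\ \ge\ \frac\eps2+\frac{c\|u\|^2}{4\lambda}
\]
for small $\lambda$. The inequality uses $|\ip{\xi}{u}|\le\frac c2\|u\|^2+\frac1{2c}\|\xi\|^2$ and $\|\xi\|^2\le\lambda^2\eps$.

On the other hand, $0<q_1(w_0)\le\eps+K\lambda$ is small. Let $\Pi$ be the orthogonal projection onto $\ker A$, so that $\Pi\nabla q_1(w)=\Pi\xi/\lambda$. Lemma \ref{lem:quad}(ii) for $q_1|_Z$ gives
\[
q_1(w_0)\le K\|\Pi\nabla q_1(w_0)\|^2\le K\big(\|\xi\|/\lambda+\|u\|\big)^2\le K\big(\theta^2\eps+\|u\|^2\big).
\]
The two estimates contradict each other when $\theta$ and $\lambda$ are small.

\paragraph{Step 3: inverting the Hessian.}
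Let $N_0=\ker A\cap\ker B$. The projections of $\nabla q_0$ and $\nabla q_1$ onto $N_0$ are constant vectors $a$ and $b$, and $\|\xi\|\ge\|a+\lambda b\|$.

If $b\ne0$, then $|\lambda-\hat\lambda|\le\|\xi\|/\|b\|$ for $\hat\lambda=-\ip{a}{b}/\|b\|^2$. So $\lambda$ is bounded by \eqref{eq:small}, and \eqref{eq:freeze} finishes the proof. If $b=0\neq a$, then \eqref{eq:small} is impossible for small $\theta$. If $a=b=0$, both quadratics are invariant under translations in $N_0$, and we pass to $N_0^\perp$. We may therefore assume $N_0=\{0\}$.

We claim that, for $\lambda\ne\bar\lambda$ near $\bar\lambda$, the matrix $H(\lambda)$ is invertible and
\begin{equation}\label{eq:inverse}
\|H(\lambda)^{-1}\|\le\frac K{|\lambda-\bar\lambda|}\quad\text{if }0<\bar\lambda<\infty,\qquad\quad\|H(\lambda)^{-1}\|\le K\quad\text{if }\bar\lambda=\infty .
\end{equation}
In the first case, $H(\lambda)=(\lambda/\bar\lambda)(\bar H+\tau A)$ with $\bar H=H(\bar\lambda)$ and $\tau=\bar\lambda/\lambda-1$. In the second, $H(\lambda)=\lambda(\bar H+\tau A)$ with $\bar H=B$ and $\tau=1/\lambda$. So it suffices to show that $\|(\bar H+\tau A)u\|\ge c|\tau|\,\|u\|$ for all $u$ and all small $\tau$.

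If this fails, there are unit vectors $u_j\to u$ and nonzero $\tau_j\to0$ with $(\bar H+\tau_jA)u_j=o(\tau_j)$. Then $\bar Hu=0$. Taking the inner product with $u$ and dividing by $\tau_j$ gives $\ip{Au}{u}=0$. Since $A\succeq0$, we get $Au=0$, and hence $Bu=0$. This contradicts $N_0=\{0\}$ and proves \eqref{eq:inverse}.

Let $\omega(\lambda)$ be the unique critical point of $q_0+\lambda q_1$. It is a rational function of $\lambda$. Put
\[
\phi(\lambda)=L_\eps(\omega(\lambda),\lambda),\qquad u=w-\omega(\lambda)=H(\lambda)^{-1}\xi .
\]
Then $\phi'(\lambda)=q_1(\omega(\lambda))-\eps$ and $H(\lambda)\omega'(\lambda)=-\nabla q_1(\omega(\lambda))$. Expand $L_\eps(\cdot,\lambda)$ and $q_1$ about $\omega(\lambda)$, and use $q_1(w)=\eps$ and $\lambda Bu=\xi-Au$. This gives the identities
\begin{equation}\label{eq:ident}
q_0(w)=\phi(\lambda)+\tfrac12\ip{\xi}{u},\qquad
\phi'(\lambda)=\ip{\omega'(\lambda)}{\xi}+\frac{\ip{Au}{u}-\ip{\xi}{u}}{2\lambda}.
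\end{equation}

\paragraph{Step 4: an estimate in one variable.}
Let $\pi$ be a real analytic function near $0$ with $\pi(0)=0$. On a small interval $(0,\sigma_0]$ it is either nonpositive or positive. In the positive case, $\sigma\pi'(\sigma)/\pi(\sigma)$ tends to the order of the zero as $\sigma\downarrow0$. After shrinking $\sigma_0$, we therefore have $\sigma\pi'(\sigma)\ge\pi(\sigma)/2$ and $\pi(\sigma)\le K\sigma$.

For small $\eps$ there is then a unique $\sigma^*\in(0,\sigma_0)$ with $\pi(\sigma^*)=\eps$. Integrating the first inequality gives $|\log(\sigma^*/\sigma)|\le2|\log(\pi(\sigma)/\eps)|$. Hence every $\sigma\in(0,\sigma_0]$ with $\pi(\sigma)\ge\eps/2$ satisfies
\begin{equation}\label{eq:onevar}
\sigma\ge c\,\eps,\qquad\sigma^*\le4\sigma,\qquad\Big|\log\frac{\sigma^*}\sigma\Big|\le\frac{4\,|\pi(\sigma)-\eps|}\eps .
\end{equation}

\paragraph{Step 5: the case $0<\bar\lambda<\infty$.}
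Put $\sigma=|\lambda-\bar\lambda|$. If $\sigma=0$ or $\|u\|\ge\theta$, then $\sigma\le K\|\xi\|/\theta$ by \eqref{eq:inverse}, and \eqref{eq:freeze} applies. So assume $\sigma>0$ and $\|u\|<\theta$. If $\omega$ has a pole at $\bar\lambda$, no such pair exists in a small neighborhood. We may thus assume that $\omega$ is analytic at $\bar\lambda$. Since $A\succeq0$, \eqref{eq:ident} gives
\begin{equation}\label{eq:phi}
-K\|\xi\|\le\phi'(\lambda)\le K\big(\|\xi\|+\|u\|^2\big).
\end{equation}

Treat the two sides of $\bar\lambda$ separately, and let $\pi(\sigma)=q_1(\omega(\bar\lambda\pm\sigma))=\eps+\phi'(\lambda)$. The function $\pi$ does not depend on $\eps$. By \eqref{eq:small} and \eqref{eq:phi}, we have $\eps/2\le\pi(\sigma)\le2\eps+K\theta^2$ for small $\theta$. If $\pi(0)\ne0$, this is impossible once the neighborhood, $\theta$ and $\eps_0$ are small. So we are in the positive case of Step 4.

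Put $\lambda^*=\bar\lambda\pm\sigma^*$, and add $\phi(\lambda^*)$ to $V_\eps$. By \eqref{eq:onevar},
\[
|\lambda-\lambda^*|\le\max\{\sigma,\sigma^*\}\min\{1,|\log(\sigma^*/\sigma)|\}\le K\sigma\min\{1,|\phi'(\lambda)|/\eps\}.
\]
The function $\phi'$ is monotone between $\lambda$ and $\lambda^*$ and vanishes at $\lambda^*$. Therefore
\[
|\phi(\lambda)-\phi(\lambda^*)|\le K\sigma\min\Big\{|\phi'(\lambda)|,\frac{\phi'(\lambda)^2}\eps\Big\}\le K\Big(\sigma\|u\|^2+\frac{\|\xi\|^2}\eps\Big).
\]
The last step uses \eqref{eq:phi}, with the first entry of the minimum when $\|u\|^2\ge\|\xi\|$ and the second entry otherwise.

By \eqref{eq:inverse} and \eqref{eq:onevar}, both $\sigma\|u\|^2$ and $|\ip{\xi}{u}|$ are at most $K\|\xi\|^2/\sigma\le K\|\xi\|^2/\eps$. The first identity in \eqref{eq:ident} now gives $|q_0(w)-\phi(\lambda^*)|\le K\|\xi\|^2/\eps$. Since $\lambda$ is bounded, this is \eqref{eq:uniform}.

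\paragraph{Step 6: the case $\bar\lambda=\infty$.}
Here $\|u\|\le K\|\xi\|\le K$ by \eqref{eq:inverse} and \eqref{eq:small}. If $\omega$ has a pole at infinity, no such pair exists for large $\lambda$. So $\omega$ is analytic in $\sigma=1/\lambda$ at $0$, and $\|\omega'(\lambda)\|\le K/\lambda^2$. By \eqref{eq:ident} and \eqref{eq:small},
\[
|\phi'(\lambda)|\le K\|\xi\|/\lambda\le\eps/2
\]
for small $\theta$. Thus $\pi(\sigma):=q_1(\omega(1/\sigma))$ lies in $[\eps/2,3\eps/2]$, and as before we are in the positive case of Step 4.

Put $\lambda^*=1/\sigma^*$, and add $\phi(\lambda^*)$ to $V_\eps$. By \eqref{eq:onevar}, $|\log(\lambda^*/\lambda)|\le4|\phi'(\lambda)|/\eps\le2$. Hence $|\lambda-\lambda^*|\le K\lambda|\phi'(\lambda)|/\eps$. Monotonicity of $\phi'$ and \eqref{eq:ident} give
\[
|q_0(w)-\phi(\lambda^*)|\le\frac{K\lambda\,\phi'(\lambda)^2}\eps+K\|\xi\|^2\le\frac{K\|\xi\|^2}{\lambda\eps},
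\]
where the last step uses $\lambda\eps\le1$. Since $\lambda\ge1$ in this neighborhood, this is \eqref{eq:uniform}. \qed

\end{document}
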